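# Mixture Models and Representational Power of Interacting Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Montúfar showed that $2^{n-1}$ factorizing mixture components are necessary and sufficient to represent every distribution on $\{0,1\}^n$, about $n/2$ times more than parameter counting suggests. We determine the corresponding number asymptotically for components with interactions of any order $k\ge2$. Let $R=2^n/\sum_{j\le k}\binom nj$. Uniformly in $2\le k\le n$, the minimal number of components is within an absolute constant factor of $R$, and it is $(1+o(1))R$ whenever $R\to\infty$. For pairwise interactions this gives $(2+o(1))2^n/n^2$, where the previous upper bound was $\lceil 2^n/6\rceil$. We also extend Montúfar's theorem to arbitrary interaction structures: the required number is of order $2^n$ precisely when the interaction graph has bounded tree-depth.

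## 1 Introduction

Marginalizing a hidden variable produces a mixture, and the number of hidden states needed to represent all visible distributions is a basic measure of the power of the components. For factorizing components on $n$ binary variables, Montúfar [1] showed that this number is $2^{n-1}$. In [2] he treated non-binary variables and components with interactions of order $k$. For the latter he obtained the upper bound $\lceil 2^n/(2^{k+1}-2)\rceil$, which to our knowledge has not been improved. For fixed $k$ it exceeds the parameter count by a factor of order $n^k$. Montúfar and Morton [3] studied the dimension of these mixture models, but the case $k=1$ shows that full dimension can be far from universality.

In this note we close the gap asymptotically for all orders $k\ge2$. The lower bound is a parameter count. The main contribution is a pair of explicit constructions that match it. We then identify the interaction structures for which the obstruction found in [1] persists.

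### 1.1 Interaction Models

Let $\mathcal X=\{0,1\}^n$. We write $|x|$ for the number of ones in $x$, $\oplus$ for addition modulo two, and $x^I=\prod_{i\in I}x_i$. Let $V_k$ be the space of real polynomial functions of degree at most $k$ on $\mathcal X$. Its dimension is
$$D(n,k)=\sum_{j=0}^k\binom nj,$$
and we put $D(n,k)=0$ for $k<0$. The *$k$-interaction model* $\mathcal E^k$ consists of the distributions $e^f$ with $f\in V_k$. Its closure is $\overline{\mathcal E^k}$. Thus $\overline{\mathcal E^1}$ is the set of factorizing distributions, and $\mathcal E^2$ is the fully visible Boltzmann machine.

### 1.2 Universal Mixture Models

Let $\mathrm{Mixt}^m(\overline{\mathcal E^k})$ be the set of convex combinations of $m$ elements of $\overline{\mathcal E^k}$. This set is compact, so it approximates all distributions arbitrarily well exactly when it contains them all. For $1\le k\le n$ we define
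$$m(n,k)=\min\{m:\mathrm{Mixt}^m(\overline{\mathcal E^k})\text{ contains all distributions on }\mathcal X\},\qquad R=R(n,k)=\frac{2^n}{D(n,k)}.$$
The number $m(n,k)$ is non-increasing in $k$.

### 1.3 Idea of the constructions

Call $A\subseteq\mathcal X$ *$k$-interpolating* if every real function on $A$ is the restriction of an element of $V_k$. Call it *$k$-facial* if it is the zero set of a non-negative element of $V_k$. Both properties are invariant under translations $x\mapsto x\oplus v$, and the first passes to subsets. The ball $\{|x|\le k\}$ is $k$-interpolating, because the monomials $x^I$, $|I|\le k$, have a unitriangular evaluation matrix on it (see also [3]).

A set with both properties is an *S-set* of order $k$. This notion and the following covering principle are from [2]:
$$\text{if } m \text{ S-sets of order } k \text{ cover }\mathcal X,\text{ then } m(n,k)\le m. \tag{1}$$
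Indeed, let the S-set $A$ be the zero set of a non-negative $f\in V_k$, let $p$ have support $A$, and let $h\in V_k$ equal $\ln p$ on $A$. Then $e^{h-\lambda f}\to p$ as $\lambda\to\infty$. By closedness, $\overline{\mathcal E^k}$ contains all distributions supported within $A$, and (1) follows.

An S-set has at most $D(n,k)$ points. We therefore need S-sets of almost this size that cover the cube almost without overlap. We construct sets in which a short final block of coordinates carries a label, and polynomials of degree at most $k$ check that the label agrees with the other coordinates. The labels make the sets fit together.

## 2 Lower bound on the number of components

The following is a slight sharpening of the parameter count in [1, Lemma 1].

**Lemma 1.** *For $1\le k\le n$ we have $m(n,k)\ge\dfrac{2^n-1}{D(n,k)-1}\ge R$.*

*Proof.* Let $q=\lim e^{f_i}$, with $f_i\in V_k$, have support $F$. On $F$ the $f_i$ converge to $\ln q$, so $\ln q\in V_k|_F$. If restriction to $F$ is injective on $V_k$, then the $f_i$ converge everywhere and $F=\mathcal X$. Hence $F\ne\mathcal X$ implies $\dim V_k|_F\le D(n,k)-1$.

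Suppose that $m$ components are universal. Then every positive function on $\mathcal X\setminus\{0\}$ is a sum of at most $m$ functions of the form $e^h$, extended by zero, with $h\in V_k|_F$ and $F\neq\mathcal X$. There are finitely many choices of supports. So an open subset of $\mathbb R^{2^n-1}$ is covered by finitely many smooth images of spaces of dimension at most $m(D(n,k)-1)$. This number must be at least $2^n-1$, since otherwise all the images have measure zero. □

### 2.1 Mixtures of two components

**Corollary 2.** *Two components are universal if and only if $k\ge n/2$.*

*Proof.* If $k<n/2$, then $D(n,k)\le2^{n-1}$ and Lemma 1 gives $m(n,k)>2$. For the converse, the set $\{x_1+\dots+x_{n-1}\le k-1\}$ lies in the ball $\{|x|\le k\}$. It is the zero set of the sum of all $x^I$ with $I\subseteq\{1,\dots,n-1\}$ and $|I|=k$, so it is an S-set. If $k\ge n/2$, this set and its translate by $(1,\dots,1)$ cover $\mathcal X$. □

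In particular two S-sets suffice for $n=4$, $k=2$. The count of three in [2, Example 9] omits the case in which both sets lie only in facets that are not simplices.

## 3 Constructions of Universal Mixtures

These are the results that we extend and improve.

**Theorems 4 and 5 in [1]** (*Factorizing components*). *We have $m(n,1)=2^{n-1}$. If the support of a distribution is the set of vectors of even weight, then all components in a decomposition into factorizing distributions are atoms.*

**Theorem 16 in [2]** (*Interacting components, binary case*). *For $1\le k<n$ we have $m(n,k)\le\lceil 2^n/(2^{k+1}-2)\rceil$.*

The second result rests on S-sets of size about $2^{k+1}$, which does not grow with $n$. Our main theorem shows that asymptotically all $D(n,k)$ parameters of each component can be used.

**Theorem 3.** (Minimal number of interacting components) *There are absolute constants $C,c>0$ such that, for all $2\le k\le n$,*
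$$R\le m(n,k)\le\Big(1+C\,\frac{(\ln n)^7}{n}+C\,R^{-c}\Big)R .$$
*In particular $m(n,k)=\Theta(R)$ uniformly, and $m(n,k)/R\to1$ whenever $R\to\infty$. Moreover:*

1. *For fixed $k\ge2$, $\;m(n,k)=\big(1+O(\tfrac{\ln n}{n})\big)\,k!\,2^n/n^k$.*
2. *For each $\beta>0$ there are $C_\beta,c_\beta>0$ with $m(n,k)\le R+C_\beta R^{1-c_\beta}$ whenever $k\ge\beta n$.*

The term $R^{-c}$ cannot simply be dropped, since $m(n,n-1)=2$ while $R(n,n-1)\to1$. The table compares the bounds.

| order | upper bound in [2] | value of $m(n,k)$ |
|---|---|---|
| $k=2$ | $\lceil 2^n/6\rceil$ | $(2+o(1))\,2^n/n^2$ |
| $k=3$ | $\lceil 2^n/14\rceil$ | $(6+o(1))\,2^n/n^3$ |
| $k=n/4$ | $2^{(0.75+o(1))n}$ | $(1+o(1))R=2^{(0.188\ldots+o(1))n}$ |
| $k=n/2$ | $(1+o(1))\,2^{n/2-1}$ | $2$ |

We treat low and high orders separately. Both cases use the estimate
$$D(n,k-j)\le\Big(\frac{k}{n-k}\Big)^jD(n,k)\qquad(k<n/2,\ j=0,1,2,\dots), \tag{2}$$
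which follows from $\binom n{i-1}\le\frac k{n-k}\binom ni$ for $i\le k$.

### 3.1 Interactions of low order

An S-set can be extended by a coordinate that holds the output of a threshold unit.

**Lemma 4.** (Appending a threshold unit) *Let $A\subseteq\{0,1\}^N$ be an S-set of order $k$, and let $g$ be a polynomial of degree at most $k-1$ with no zero on $A$. Then $\{(y,\mathbf 1[g(y)>0]):y\in A\}$ is an S-set of order $k$ in $\{0,1\}^{N+1}$.*

*Proof.* The new set projects bijectively onto $A$, so it is $k$-interpolating. Let $A$ be the zero set of a non-negative $f\in V_k$, and let $h\in V_k$ equal $\max(g,0)$ on $A$. Consider the polynomial
$$\lambda f(y)+h(y)-z\,g(y),$$
of degree at most $k$. For $y\in A$ it is zero when $z=\mathbf 1[g(y)>0]$, and it equals $|g(y)|>0$ for the other value of $z$. For $y\notin A$ it is positive once $\lambda$ is large. □

**Proposition 5.** (Sufficient number for low orders) *Let $k\ge2$, $t=\lceil(k+1)\log_2n\rceil$ and $N=n-3t\ge k$. Then*
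$$m(n,k)\le\Big(1+\frac1n\Big)\frac{2^n}{\binom Nk}.$$
*Consequently $m(n,k)\le(1+O(k^2\ln n/n))R$ whenever $k^2\ln n/n$ is below a suitable absolute constant.*

*Proof.* The set $Y=\{y\in\{0,1\}^N:|y|=k\}$ lies in the ball of radius $k$ and is the zero set of $(|y|-k)^2$. Since $k\ge2$, it is an S-set of order $k$. Put $K=\binom Nk\le2^t/n$. For $y\in Y$ let $0\le i_1<\dots<i_k\le N-1$ be the positions of its ones, and set
$$\rho_1(y)=\sum_{j=1}^{k-1}\binom{i_j}{j},\qquad\rho_2(y)=\binom{i_k}{k}.$$
The sum $\rho_1+\rho_2$ is a bijection from $Y$ to $\{0,\dots,K-1\}$, known as the combinatorial number system [4]. Fix an integer $0\le\sigma\le2^t-K$. We use Lemma 4 to append three groups of $t$ coordinates. The first two use the standard representation of decision lists by geometric weights.

*The binary digits of $\rho_1$.* List the $(k-1)$-subsets of positions lexicographically as $I_1,I_2,\dots$. On $Y$, a polynomial $\sum_l\pm2^{-l}y^{I_l}$ is non-zero and has the sign of its first non-zero term. That term has $I_l=\{i_1,\dots,i_{k-1}\}$, which determines $\rho_1(y)$. So a suitable choice of signs produces any given digit of $\rho_1$.

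*The binary digits of $\rho_2$.* These depend only on $i_k$, and are produced in the same way by linear forms $\sum_i\pm2^iy_i$.

*The binary digits $z_{t-1},\dots,z_0$ of $\sigma+\rho_1+\rho_2$, in this order.* We have $z_j=1$ exactly when
$$\sigma+\rho_1+\rho_2-\sum_{l>j}2^lz_l-2^j+\tfrac12>0 .$$
The left side is never zero, and it is an affine function of the coordinates already appended.

We obtain an S-set in $\{0,1\}^n$ whose last $t$ coordinates run through the integers in $[\sigma,\sigma+K)$. Its $2^{n-t}$ translates in the first $n-t$ coordinates cover all points whose last $t$ coordinates encode an integer in this interval. We can cover $\{0,\dots,2^t-1\}$ by $\lceil2^t/K\rceil$ such intervals. By (1),
$$m(n,k)\le2^{n-t}(2^t/K+1)\le(1+1/n)2^n/K .$$

Finally, a random $k$-subset of the coordinates avoids $3t$ given ones with probability at least $1-3tk/n$. Together with (2) for $j=1$, this gives $K\ge(1-\frac{3tk}n)(1-\frac k{n-k})D(n,k)$, and the last assertion follows. □

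### 3.2 Interactions of high order

For large $k$ the auxiliary coordinates above cost too much, and every coordinate must contribute to the size of the S-sets. We need two tools. The first is a standard interpolation argument.

**Lemma 6.** *Every $w$-interpolating subset $A$ of a cube is $(2w+2)$-facial.*

*Proof.* For $a\in A$ choose $L_a$ of degree at most $w$ that agrees on $A$ with the indicator of $a$. For $x\notin A$ choose an affine function $l_{a,x}$ with value $1$ at $a$ and $0$ at $x$. Then $f_x=1-\sum_{a\in A}L_al_{a,x}$ vanishes on $A$ and equals $1$ at $x$. So $A$ is the zero set of $\sum_{x\notin A}f_x^2$. □

The second comes from two classical facts: punctured Reed–Muller codes are cyclic [5], and consecutive positions of a cyclic code form an information set [6]. We include the proof.

**Lemma 7.** (Cyclic ordering) *For each $b\ge1$ the points of $\{0,1\}^b$ can be placed on a cycle so that, for every $w\ge0$, every arc of at most $D(b,w)$ consecutive points is $w$-interpolating.*

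*Proof.* Identify $\mathbb F_2^b$ with the field $\mathbb F_{2^b}$, take a primitive element $\omega$, and use the cyclic order $0,1,\omega,\dots,\omega^{2^b-2}$. Put $d=D(b,w)$. Let $U$ be the $d$-dimensional space of polynomial functions $\mathbb F_2^b\to\mathbb F_2$ of degree at most $w$. Let $U_0$ be the $(d-1)$-dimensional subspace of those vanishing at $0$.

Multiplication by $\omega$ is $\mathbb F_2$-linear, so the operator $f(u)\mapsto f(\omega u)$ preserves $U$ and $U_0$. By the Cayley–Hamilton theorem, the periodic sequence $f(\omega^i)$ satisfies a monic linear recurrence of order $d$ if $f\in U$, and of order $d-1$ if $f\in U_0$.

An arc of $d$ points consists either of $d$ consecutive powers of $\omega$, or of $0$ and $d-1$ consecutive powers. In both cases an element of $U$ vanishing on the arc is zero. Hence the $d\times d$ integer matrix of values of the monomials $u^I$, $|I|\le w$, on the arc has odd determinant. It is therefore invertible over $\mathbb R$. Shorter arcs are subsets of such arcs. □

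Now let $n=3b+r$ with $b,r\ge1$. Write $x=(u_1,u_2,u_3,z)$, where $u_i\in\{0,1\}^b$ and $z\in\{0,1\}^r$.

**Proposition 8.** (Partition into S-sets) *Let $M$ be a positive integer, let $w_0\le w_1$ be real numbers, and put*
$$\Gamma=\{x:\ |x|\le k,\ \ w_0\le|u_i|\le w_1\text{ for }i=1,2,3\}.$$
*Suppose that*

- *(a) at least $2^b/M$ vectors $u\in\{0,1\}^b$ have $|u|<w_0$;*
- *(b) $2(w_1+r+1)\le k$;*
- *(c) $M^3|\Gamma|\ge2^n$.*

*Then $\mathcal X$ is a disjoint union of at most $M^3$ S-sets of order $k$.*

*Proof.* **Arcs in the first three blocks.** For $0<\theta\le1$ let
$$Q(\theta)=\min\{w:D(b,w)\ge\theta2^b\}.$$
Cut the cycle of Lemma 7 at the positions $\lfloor j2^b/M\rfloor$ into consecutive arcs $A_j$, $j\in\mathbb Z/M$, allowing empty arcs. For $1\le a\le M$, any $a$ consecutive arcs contain at most $\lceil a2^b/M\rceil\le D(b,Q(a/M))$ points. Hence
$$A_{j+1}\cup\dots\cup A_{j+a}\quad\text{is } Q(a/M)\text{-interpolating.} \tag{3}$$

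**Labels in the last block.** For $\theta\in(0,1]^3$ define
$$F(\theta)=\begin{cases}D\big(r,\,k-Q(\theta_1)-Q(\theta_2)-Q(\theta_3)\big)&\text{if all }Q(\theta_i)\le w_1,\\0&\text{otherwise.}\end{cases}$$
This function is non-negative and non-increasing in each argument. The set $\{Q=w\}$ is the interval $(2^{-b}D(b,w-1),\,2^{-b}D(b,w)]$, of length $2^{-b}\binom bw$. By (a) it lies in $[1/M,1]$ when $w\ge w_0$. Therefore
$$\sum_{a\in\{1,\dots,M\}^3}F(a/M)\ \ge\ M^3\int_{[1/M,1]^3}F(\theta)\,d\theta\ \ge\ M^32^{-3b}|\Gamma|\ \ge\ 2^r .$$
We can thus cut the cycle on $\{0,1\}^r$ into disjoint, possibly empty arcs $B_a$, $a\in\{1,\dots,M\}^3$, with $|B_a|\le F(a/M)$. Let $a(z)$ be the index of the arc containing $z$, which we call the label. For $j\in(\mathbb Z/M)^3$ define
$$S_j=\{(u_1,u_2,u_3,z):\ u_i\in A_{j_i+a_i(z)}\text{ for }i=1,2,3\}.$$
Each point of $\mathcal X$ belongs to exactly one $S_j$.

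**Each $S_j$ is $k$-facial.** Let $a^*$ be the largest integer in $\{1,\dots,M\}$ with $Q(a^*/M)\le w_1$. Since $F(a(z)/M)>0$, this integer exists and $a_i(z)\le a^*$ for all $z$ and $i$. For each $i$ we get
$$\{(u,z):u\in A_{j_i+a_i(z)}\}\subseteq(A_{j_i+1}\cup\dots\cup A_{j_i+a^*})\times\{0,1\}^r .$$
Every function of $z$ has degree at most $r$. So by (3) the right side, and hence the left side, is $(Q(a^*/M)+r)$-interpolating. By Lemma 6 and (b), the left side is the zero set of a non-negative polynomial $f_i$ of degree at most $k$. Then $S_j$ is the zero set of $\sum_if_i(u_i,z)$.

**Each $S_j$ is $k$-interpolating.** Fix $x=(u_1,u_2,u_3,z)\in S_j$, with label $a$. By (3) there is a polynomial $P_i$ of degree at most $Q(a_i/M)$ that agrees with the indicator of $u_i$ on $A_{j_i+1}\cup\dots\cup A_{j_i+a_i}$. By Lemma 7 there is a polynomial $P_4$ of degree at most $k-\sum_iQ(a_i/M)$ that agrees with the indicator of $z$ on $B_a$. This degree bound is non-negative because $B_a\ne\emptyset$. Then
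$$P_x(x')=P_1(u_1')P_2(u_2')P_3(u_3')P_4(z')$$
belongs to $V_k$, and $P_x(x)=1$.

Suppose that $x'\in S_j$ has label $a'$ and $P_x(x')\neq0$. If $a_i'\le a_i$, then the choice of $P_i$ forces $u_i'=u_i$, and so $a_i'=a_i$. Thus $a'\ge a$ coordinatewise. If $a'=a$, then $u_i'=u_i$ for all $i$, and the choice of $P_4$ forces $z'=z$. Ordering $S_j$ by the sum of the label entries therefore makes the matrix $(P_x(x'))_{x,x'\in S_j}$ unitriangular. □

It remains to choose the parameters.

**Proposition 9.** (Sufficient number for high orders) *For $1\le k<n/2$ put*
$$\alpha=\frac kn,\qquad\delta=1-2\alpha,\qquad\ell=\ln\frac2\alpha,\qquad T=10^{-8}\,\frac{k\delta^2}{\ell^2}.$$
*If $T\ge2$, then $m(n,k)\le(1+20e^{-2T})R$.*

*Proof.* Put $s=10^{-4}k\delta/\ell$ and $\varepsilon=e^{-2T}$, so that $T=s^2/k$ and $\varepsilon<1/50$. Since $\ell>1$, we have $k\ge k\delta^2\ge2\cdot10^8$. Choose an integer $r\in[k/20,k/16]$ with $r\equiv n\pmod3$. Then $b=(n-r)/3$ lies in $[n/4,n/3]$. We apply Proposition 8 with
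$$w_0=\alpha b-2s,\qquad w_1=\alpha b+2s,\qquad M=\Big\lceil\Big(\frac{R}{1-7\varepsilon}\Big)^{1/3}\Big\rceil .$$
Let $g(p)=\ln2+p\ln p+(1-p)\ln(1-p)$. The entropy bound for binomial sums and Pinsker's inequality give
$$R\ge e^{ng(\alpha)},\qquad g(\alpha)\ge\delta^2/2. \tag{4}$$

**Condition (a).** Put $p=\alpha-3s/b$ and $\Lambda=\ln\frac{1-p}p=-g'(p)$. Since $3s/b\le\alpha\delta/2$, we have $p\ge\alpha/2$ and $0<1-2p\le2\delta$. If $\alpha\ge1/4$, then $\Lambda\le(1-2p)/p\le16\delta$. If $\alpha<1/4$, then $\Lambda\le\ell\le2\delta\ell$. In both cases $0<\Lambda\le16\delta\ell$.

Let $\mu$ be the distribution of $b$ independent bits with mean $p$, and let $E=\{u:\big||u|-pb\big|<s\}$. Every $u\in E$ has $|u|<w_0$. The variance of $|u|$ is at most $k/3$, so $\mu(E)\ge1/2$ by Chebyshev's inequality. For $u\in E$, convexity of $g$ gives
$$\ln\big(2^b\mu(u)\big)=bg(p)+(pb-|u|)\Lambda\le bg(\alpha)+4s\Lambda .$$
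Furthermore,
$$4s\Lambda+\ln2\le0.0064\,k\delta^2+\ln2\le k\delta^2/120\le rg(\alpha)/3 .$$
It follows that
$$2^{-b}|E|\ge\tfrac12e^{-bg(\alpha)-4s\Lambda}\ge e^{-ng(\alpha)/3}\ge R^{-1/3}\ge1/M .$$

**Condition (b).** We have $w_1+r+1\le k/3+2\cdot10^{-4}k+k/16+1\le k/2$.

**Condition (c).** Draw $x$ uniformly from the ball $\{|x|\le k\}$. Since $\frac k{n-k}=\frac{1-\delta}{1+\delta}\le e^{-2\delta}$ and $s\le\delta k$, estimate (2) gives
$$\Pr(|x|\le k-s)\le e^{-2\delta s}\le\varepsilon .$$
Condition on $|x|=h$, where $k-s<h\le k$. Then $|u_i|$ is hypergeometric, with $h$ draws and mean $hb/n\in[\alpha b-s,\alpha b]$. By Hoeffding's inequality for sampling without replacement [7], it deviates from its mean by at least $s$ with probability at most $2e^{-2s^2/h}\le2\varepsilon$. A union bound gives $|\Gamma|\ge(1-7\varepsilon)D(n,k)$, which implies (c).

Finally, (4) gives $R^{-1/3}\le e^{-n\delta^2/6}\le\varepsilon$. By (1) and Proposition 8,
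$$m(n,k)\le M^3\le\frac{(1+\varepsilon)^3}{1-7\varepsilon}\,R\le\frac{R}{1-10\varepsilon}\le(1+20\varepsilon)R .\qquad\square$$

### 3.3 Combining the constructions

*Proof of Theorem 3.* The lower bound is Lemma 1, and item 1 follows from Proposition 5. Since $m(n,k)\le2^n$ and $1\le R\le 2^n$, any bounded range of $n$ can be absorbed in the constants. So let $n$ be large.

We prove item 2 next, and may assume $\beta\le1/4$. Put $\kappa=10^{-8}\beta/\ln^2(2/\beta)$. In the notation of Proposition 9, $T\ge\kappa n\delta^2$ for $\beta n\le k<n/2$. Let $\nu$ be the distribution of $n$ independent bits with mean $\alpha$. An integer mean of a binomial distribution is also a median [8], so $\nu(|x|\le k)\ge1/2$. The Cauchy–Schwarz inequality gives
$$\frac14\le D(n,k)\sum_x\nu(x)^2=D(n,k)\Big(\frac{1+\delta^2}{2}\Big)^n,\qquad\text{hence}\qquad R\le4e^{n\delta^2}. \tag{5}$$

Let $k_0=\lfloor n/2-\sqrt{n/(2\kappa)}\rfloor$, which exceeds $\beta n$ for large $n$. If $\beta n\le k\le k_0$, then $T\ge2$, and Proposition 9 and (5) give
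$$m(n,k)\le\big(1+20(4/R)^{2\kappa}\big)R .$$
At $k=k_0$ the quantity $n\delta^2$ is bounded in terms of $\beta$. By (5), so are $R(n,k_0)$ and $m(n,k_0)\le2R(n,k_0)$. For $k>k_0$ we use $m(n,k)\le m(n,k_0)$ and $R\ge1$. This proves item 2 with $c_\beta=2\kappa$.

The uniform bound follows by considering three ranges.

- If $k\le2\cdot10^8(\ln n)^3$, Proposition 5 gives relative error $O((\ln n)^7/n)$.
- If $2\cdot10^8(\ln n)^3\le k\le n/4$, then $\delta\ge1/2$ and $\ell\le\ln n$. Hence $T\ge\frac12\ln n$, and Proposition 9 gives relative error at most $20/n$.
- If $k\ge n/4$, item 2 gives relative error $O(R^{-c})$.

Since $R\to\infty$ forces $n\to\infty$, the limit statement follows too. □

## 4 Test distributions for sparse interactions

In [1], distributions on the even-weight vectors serve as a test of universality. We extend this test to arbitrary interaction structures.

Let $\Delta$ be a family of subsets of $\{1,\dots,n\}$ that contains all singletons and is closed under taking subsets. Define $\mathcal E_\Delta$, $m(\Delta)$ and S-sets as before, with $V_k$ replaced by the span of the $x^I$, $I\in\Delta$. Translation invariance and principle (1) remain valid.

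The *interaction graph* $G$ has the two-element sets of $\Delta$ as edges. Its *tree-depth* [9] is the least number of levels of a rooted forest on $\{1,\dots,n\}$ such that every edge of $G$ joins a vertex to one of its ancestors.

**Theorem 10.** (Number of components and tree-depth) *If $G$ has tree-depth $\tau$, then*
$$2^{n-\tau}\le m(\Delta)\le2^{\,n-\lfloor\log_2(\tau+1)\rfloor}.$$
*Moreover, there is a set $Z$ of $2^{n-\tau}$ points such that every element of $\overline{\mathcal E_\Delta}$ supported within $Z$ is an atom.*

The case $\tau=1$ gives Theorems 4 and 5 of [1]. For a family of models, the theorem shows that $m(\Delta)/2^n$ is bounded away from zero if and only if the tree-depth is bounded.

*Proof of Theorem 10.* Fix a forest with $\tau$ levels as in the definition. Let $Z$ be the linear code of vectors having an even number of ones on each level, so $|Z|=2^{n-\tau}$. Suppose that $q\in\overline{\mathcal E_\Delta}$ is supported within $Z$ and is positive at two points $x\ne x'$. Let $J$ be the set of coordinates where they differ, and let $K$ be a connected component of the induced graph $G[J]$.

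For $I\in\Delta$ the set $I\cap J$ is a clique, so it lies in $K$ or is disjoint from $K$. Flipping the coordinates in $K$ therefore either exchanges or preserves the restrictions of $x$ and $x'$ to $I$. Consequently
$$q(x)\,q(x')=q(x\oplus\mathbf 1_K)\,q(x'\oplus\mathbf 1_K)$$
holds on $\mathcal E_\Delta$, and by continuity on its closure. Hence $x\oplus\mathbf 1_K\in Z$, and so $\mathbf 1_K\in Z$.

Let $v$ be a vertex of $K$ of least depth. An edge of $G$ leaving the subtree of $v$ leads to a proper ancestor of $v$, which is not in $K$. As $K$ is connected, it lies in that subtree. Thus $K$ has exactly one vertex on the level of $v$ (the centered coloring property of [9]), contradicting $\mathbf 1_K\in Z$. So $q$ is an atom, and a distribution with support $Z$ needs $|Z|$ components.

For the upper bound put $t=\lfloor\log_2(\tau+1)\rfloor$ and $L=2^t-1\le\tau$. A depth-first search forest of $G$ has the ancestor property, and so has at least $\tau$ levels. Hence $G$ contains a path on $L$ vertices, which we label $1,\dots,L$. The zero set $S$ of
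$$\sum_{i<L}(1-x_i)x_{i+1}+\sum_{i>L}x_i$$
consists of the $2^t$ vectors with $j$ initial ones followed by zeros, $0\le j\le L$. These are affinely independent, so $S$ is an S-set.

The non-zero elements of $S$ are also linearly independent over $\mathbb F_2$. As in the construction of Hamming codes, there is therefore a linear map $H:\mathbb F_2^n\to\mathbb F_2^t$ that is bijective on $S$. The $2^{n-t}$ translates of $S$ by $\ker H$ partition $\mathcal X$, and (1) applies. □

## 5 Conclusion

The requirement of order $2^n$ components found in [1] holds exactly for interaction graphs of bounded tree-depth. When all interactions up to an order $k\ge2$ are available, the parameter count is correct up to an absolute factor, and it is asymptotically exact whenever it tends to infinity. The supports of the components can be fixed in advance, independently of the target distribution.

We have not optimized the constants, and Theorem 3 is informative only for large $n$. The exact value of $m(n,k)$ for $2\le k<n/2$ remains open, as does the corresponding asymptotic question for non-binary variables.
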